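\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Clip}{Clip}
\allowdisplaybreaks

\title{Sharp Scaling Laws and an Exponential Architecture Gap\\ for Multiple Operator Learning with Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Known guarantees for the Multiple Neural Operator (MNO) are logarithmic in the model size and in the number of training tasks. They are worst-case statements about Lipschitz classes, and do not say what happens for a given PDE. We show that a logarithmic law is the true behavior on a classical equation with standard random inputs. Consider $\alpha(x)v_t+f(v)_x=0$, where the coefficient and the initial datum are generated by Gaussian fields of Mat\'ern orders $s_\alpha$ and $s_u$, and let $r=s_\alpha+s_u$. For every nonlinear flux and every positive time, any separable model with $P$ terms has mean squared error at least $c(\log P)^{-r}$, whatever its subnetworks. The exponent is sharp for uniformly convex fluxes. An MNO of any size, trained to stationarity with weight decay on $n_\alpha$ tasks, has test error at least $c(\log n_\alpha)^{-r}$, even if the tasks are chosen adaptively and observed without noise. For the Burgers flux, in contrast, a concatenated DeepONet learns at an algebraic rate, and a two-layer attention network learns at the rate $(\log n_\alpha)^2/n_\alpha$.
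\end{abstract}

\section{Introduction}

A multiple operator map $G$ assigns an operator $G[\alpha]$ to each task descriptor $\alpha$. The learning problem is to predict $G[\alpha][u](x)$ for a new task $\alpha$, a new input function $u$ and a new point $x$. The MNO architecture \cite{MNO} processes these three arguments in separate subnetworks and adds up products of the results.

Weihs and Schaeffer \cite{WS1} proved the first generalization bound for MNO. It decays like a power of $\log\log n_\alpha$, where $n_\alpha$ is the number of training tasks. They later improved it to a power of $\log n_\alpha$, and showed that exponentially large networks are needed for some Lipschitz map $G$ \cite{WS2}. Three questions remain.

\begin{enumerate}
\item \textit{Do logarithmic rates occur for equations of practical interest?} The hard maps behind the known lower bounds are constructed for that purpose. Solution operators of PDEs might all be much easier.
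\item \textit{Does the architecture matter?} The worst-case theory does not distinguish MNO from a DeepONet acting on the concatenated pair $(\alpha,u)$ \cite{WS2}. Attention-based models are listed as an open direction in \cite{WS1}.
\item \textit{Can a better choice of training tasks remove the bottleneck in $n_\alpha$?} This is also raised in \cite{WS1}.
\end{enumerate}

We answer these questions for scalar conservation laws in a heterogeneous medium,
\begin{equation}\label{eq:pde}
\alpha(x)\,\partial_t v+\partial_x f(v)=0,\qquad v(0,\cdot)=u,\qquad G[\alpha][u]:=v(T,\cdot),
\end{equation}
on the circle $\Tor=\R/\Z$. The coefficient $\alpha>0$ plays the role of a porosity. The family contains the Burgers equation, where $f(v)=v^2/2$, and the Buckley--Leverett equation. The flux $f$ and the time $T>0$ are fixed throughout, so $G$ is one explicit map. All errors are averages over the random inputs.

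\subsection{Contributions}

\begin{enumerate}
\item We prove a \textbf{logarithmic lower bound for every nonlinear flux} (Theorem~\ref{thm:lower}). It holds for all separable models, with no restriction on the depth, width, activation or sensors of the subnetworks. For affine fluxes the rate is algebraic.
\item We identify the \textbf{sharp exponent} for uniformly convex fluxes (Theorem~\ref{thm:upper}). It is the sum of the orders of the two input fields.
\item We deduce an \textbf{exponential lower bound on the number of training tasks} for MNOs trained with weight decay (Corollary~\ref{cor:tasks}). Neither model size, nor more data per task, nor active task selection can remove it.
\item We prove \textbf{algebraic and nearly parametric generalization rates} for concatenated and attention-based networks on the same problem (Theorem~\ref{thm:joint}). The exponential cost is therefore due to separability.
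\end{enumerate}

\subsection{Informal Statement of the Main Results}

\begin{theorem}[Informal]
Let $G$ be given by \eqref{eq:pde} with $f(v)=v^2/2$. Let $u$ and $g$ be independent Gaussian fields with covariances $(1-\partial_x^2)^{-s_u}$ and $(1-\partial_x^2)^{-s_\alpha}$. Let $\alpha$ be a positive sigmoidal function of $g$, and put $r=s_\alpha+s_u$. The cost of reaching mean squared test error $\eps$ is as follows.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Architecture & Size & Training tasks\\
\midrule
MNO & $\exp(\eps^{-1/r+o(1)})$ terms, sharp & $\ge\exp(c\,\eps^{-1/r})$ with weight decay\\
Concatenated DeepONet & $\le\eps^{-C}$ weights & $\le\eps^{-C}$\\
Two-layer attention & $48$ weights, $\le\eps^{-C}$ tokens & $\le C\eps^{-1}\log^2(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\subsection{Related Works and Literature Review}

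\paragraph{Separable and multi-task architectures}
DeepONet \cite{DeepONet} separates the input function from the evaluation point. MIONet \cite{MIONet} and MNO \cite{MNO} also separate different input functions from each other. PROSE \cite{PROSE} instead mixes the descriptor and the input by attention. The closest results to ours are those of \cite{WS1,WS2} described above, and we use their sampling model.

\paragraph{Lower bounds in operator learning}
Exponential parametric complexity and logarithmic sampling rates are known for classes of Lipschitz or finitely differentiable operators \cite{LS,KLM,AMP,Liu}. These results take a supremum over the class. For specific hyperbolic equations, moving discontinuities limit methods with a linear output space \cite{LMHM,Rim}. That obstruction concerns the separation of $x$ from the inputs, and its cost is algebraic. Ours concerns the separation of $\alpha$ from $u$. Its cost is exponential, and it persists when all subnetworks may depend on $x$.

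\paragraph{Algebraic rates for PDEs}
Holomorphic parameter dependence leads to algebraic separable approximation rates \cite{CD}. General networks reach algebraic rates by emulating numerical schemes, both for conservation laws \cite{LMK,DRM} and for semilinear parabolic equations \cite{Sch}. Theorem~\ref{thm:joint} follows this approach. It also uses the known links of the Hopf--Lax formula to neural networks \cite{DLM} and of the Hopf--Cole formula to softmax attention \cite{MLM}.

\paragraph{Origins of the techniques}
Testing a kernel against a kernel of small operator norm is the generalized discrepancy method of communication complexity \cite{LeeS}. Related spectral arguments show that high-dimensional ridge functions are hard to approximate from a fixed linear space \cite{Barron,YS,KMS}. Our upper bound uses the principle that short protocols and low-degree polynomials have low rank \cite{BdW,LeeS}, together with local nondeterminism \cite{Berman}. The new steps are to find an exactly bilinear threshold inside \eqref{eq:pde}, and to evaluate the whole solution operator at essentially the cost of one such threshold.

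\medskip
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} discusses their limits.

\section{Background}\label{sec:background}

We identify functions on $\Tor$ with $1$-periodic functions on $\R$ and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Tor)$. The functions $\alpha$ and $u$ are continuous, and $\Lambda^{-1}\le\alpha\le\Lambda$ for a fixed $\Lambda\ge1$. Constants $c,C>0$ may change between occurrences. They depend only on $f$, $T$, $\Lambda$, the input laws and the noise level.

\subsection{Conservation Laws with a Variable Coefficient}

Set
\[
z(x)=\int_0^x\alpha,\qquad B(y)=\int_0^y\alpha u .
\]
In the variable $z$, equation \eqref{eq:pde} reads $v_t+f(v)_z=0$, and $G$ is defined by its entropy solution. This solution takes values in $[\min u,\max u]$ and depends only on the restriction of $f$ to that interval \cite[Chapter~6]{Daf}.

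We call $f\in C^2(\R)$ \emph{uniformly convex} if $f''$ lies between two positive constants. Its Legendre transform $L$ is then uniformly convex too, and $L'=(f')^{-1}$. Let $y^*(x)$ be the smallest minimizer on $\R$ of
\[
F_x(y)=B(y)+T\,L\Big(\frac{z(x)-z(y)}{T}\Big).
\]
The Lax--Oleinik formula \cite[Section~11.4]{Daf} states that, for almost every $x$,
\begin{equation}\label{eq:lax}
G[\alpha][u](x)=L'\Big(\frac{z(x)-z(y^*(x))}{T}\Big).
\end{equation}
Since $F_x'(y^*)=0$, we have $z(x)-z(y^*)=Tf'(u(y^*))$. Hence
\begin{equation}\label{eq:window}
|y^*(x)-x|\le C(1+\|u\|_\infty).
\end{equation}
Approximate minimizers are almost as good as exact ones, on average over $x$.

\begin{lemma}[Stability of the minimizer]\label{lem:stability}
Let $f$ be uniformly convex and put $d_\eps(x)=\sup\{|y-y^*(x)|:F_x(y)\le\min F_x+\eps\}$. For $0<\eps\le1/2$ and $M\ge1$,
\[
\int_0^1\min\{d_\eps(x),2M\}^2\,dx\le C\eps\log(M/\eps),
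\]
uniformly in $\alpha$ and $u$.
\end{lemma}

\subsection{Gaussian Random Fields}

\begin{definition}[Gaussian field of order $s$]
Let $s>1/2$ and let $(e_n)_{n\in\Z}$ be the real trigonometric basis of $L^2(\Tor)$. A Gaussian field of order $s$ is $u=\sum_n\sqrt{\lambda_n}\,\xi_ne_n$, where the $\xi_n$ are independent standard normal variables and $\lambda_n\asymp(1+|n|)^{-2s}$.
\end{definition}

For example, the initial data of the Burgers benchmark in \cite{FNO} have order $2$. A field of order $s$ satisfies $\Var\langle\phi,u\rangle\asymp\|\phi\|_{H^{-s}}^2$. For every $\nu<s-1/2$, its $C^\nu$ norm is finite and has sub-Gaussian tails, by the theorems of Kolmogorov and Fernique.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For an interval $I$ with length $|I|\le1$ and midpoint $y_I$, let $\chi_I$ be the periodization of $\chi(2(\cdot-y_I)/|I|)$. If the intervals $I_j$ are disjoint in $\Tor$ and have a common length $\ell$, then interpolation between $L^2$ and a Sobolev space of integer order gives
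\begin{equation}\label{eq:bumps}
\Big\|\sum_jt_j\,\ell^{s-1/2}\chi_{I_j}\Big\|_{H^s}\le C|t|_2 .
\end{equation}

\begin{lemma}[Splitting a Gaussian field]\label{lem:split}
Let $u$ be a Gaussian field of order $s$. Let $w$ be a centered Gaussian element of $C(\Tor)$ with $\Var\langle\phi,w\rangle\le K^2\|\phi\|_{H^{-s}}^2$ for all $\phi\in L^2(\Tor)$. Then $u$ has the law of $u^\circ+(c/K)w$, where $u^\circ$ is a centered Gaussian element with full support in $C(\Tor)$, independent of $w$.

In particular, this applies to a finite sum $w=\sum_j\xi_j\phi_j$ with independent standard normal $\xi_j$, provided that $\|\sum_jt_j\phi_j\|_{H^s}\le K|t|_2$ for all $t$.
\end{lemma}

\subsection{Architectures and Training Data}

The test variables $\alpha\sim\mu_\alpha$, $u\sim\mu_u$ and $x\sim\mathrm{Unif}[0,1)$ are independent. For a model $R$, we write $\|R\|^2=\E|R[\alpha][u](x)|^2$.

\begin{definition}[Separation rank]
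A model $R$ has separation rank at most $P$ if
\[
R[\alpha][u](x)=\sum_{p=1}^Pl_p(\alpha,x)\,b_p(u,x)
\]
for some measurable real functions $l_p$ and $b_p$. We denote by $\Err(P)$ the infimum of $\|R-G\|^2$ over all such models.
\end{definition}

An MNO has the form $\sum_{p\le P}\sum_kl_p(\alpha)b_{pk}(u)\tau_{pk}(x)$, where the factors are ReLU networks and $\alpha,u$ are read at finitely many sensors. It has separation rank at most $P$. So do a MIONet with $P$ terms and the fully separable model of \cite{WS1},
\begin{equation}\label{eq:tucker}
R_\theta[\alpha][u](x)=\sum_{p=1}^P\sum_{k=1}^H\sum_{m=1}^N\theta_{pkm}\,l_p(\alpha)\,b_k(u)\,\tau_m(x).
\end{equation}
A \emph{concatenated DeepONet} has the form $\sum_mb_m(\alpha,u)\tau_m(x)$ with ReLU networks $b_m$ and $\tau_m$. Our last architecture consists of a causal summation layer and one softmax head.

\begin{definition}[Two-layer attention network]\label{def:attention}
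Fix integers $M,N\ge1$ and tokens at the points $y_i=i/N$, $|i|\le MN$. Let $\mathsf e,\mathsf q,\mathsf k:\R^2\to\R^2$ and $\mathsf v_0,\mathsf v:\R^2\to\R$ be polynomial maps of degree at most two. Their $48$ coefficients are the weights. With $m=\lfloor Nx\rfloor$, set
\[
H_i=\frac1N\sum_{j\le i}\mathsf e\big(\alpha(y_j),u(y_j)\big),\qquad
R[\alpha][u](x)=\mathsf v_0(H_m)+\frac{\sum_i\exp(\mathsf q(H_m)\cdot\mathsf k(H_i))\,\mathsf v(H_i)}{\sum_i\exp(\mathsf q(H_m)\cdot\mathsf k(H_i))}.
\]
\end{definition}

\begin{definition}[Training set and trained operator \cite{WS1}]
Draw tasks $\alpha_\ell$, inputs $u_{\ell i}$ and points $x_{\ell ij}$ independently from the test laws, for $\ell\le n_\alpha$, $i\le n_u$ and $j\le n_x$. The labels are $G[\alpha_\ell][u_{\ell i}](x_{\ell ij})+\zeta_{\ell ij}$, with independent, identically distributed, centered sub-Gaussian noise of variance proxy $\sigma^2$. Let $\Clip_a$ be the projection onto $[-a,a]$. The trained operator $\widehat G$ of a class $\mathcal F$ minimizes the empirical squared loss over $\{\Clip_aR:R\in\mathcal F\}$.
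\end{definition}

We need only a version of the oracle inequality of \cite{WS1} for finite classes, adapted to unbounded targets.

\begin{lemma}[Oracle inequality]\label{lem:erm}
Suppose that $\|u\|_\infty$ has sub-Gaussian tails. Let $n_\alpha\ge2$ and $a=C_0\sqrt{\log n_\alpha}$ with $C_0$ sufficiently large. For every finite class $\mathcal F$,
\[
\E\|\widehat G-G\|^2\le C\min_{R\in\mathcal F}\|\Clip_aR-\Clip_aG\|^2+C(1+\log|\mathcal F|)\frac{\log n_\alpha}{n_\alpha}.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

We use the following assumptions on the inputs.
\begin{itemize}
\item[\textbf{S.1}] The initial datum $u$ is a Gaussian field of order $s_u>1/2$.
\item[\textbf{S.2}] The coefficient is $\alpha=\rho(g)$, where $g$ is a Gaussian field of order $s_\alpha>1/2$. The function $\rho:\R\to[\Lambda^{-1},\Lambda]$ is smooth, each of its derivatives is bounded, and $\rho'>0$.
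\end{itemize}
We write $r=s_\alpha+s_u$.

\subsection{Scaling Laws for Separable Models}

\begin{theorem}[Lower bound for every nonlinear flux]\label{thm:lower}
Assume \textup{S.1} and \textup{S.2}. Let $T>0$ and suppose that $f\in C^2(\R)$ is not affine. Then
\[
\Err(P)\ge c\,(\log P)^{-r}\qquad\text{for all }P\ge2 .
\]
\end{theorem}

The hypothesis on $f$ is necessary. If $f$ is affine, then $G[\alpha][u](x)=u(X)$ for a point $X$ that depends only on $(\alpha,x)$. Truncating the Fourier series of $u$ then gives $\Err(P)\le CP^{1-2s_u}$.

\begin{theorem}[Sharpness of the exponent]\label{thm:upper}
Assume \textup{S.1} and \textup{S.2}, and let $f$ be uniformly convex. For every $r'<r$ and $P\ge2$ there is an MNO $R=\sum_{p\le P}l_p(\alpha)b_p(u)\tau_p(x)$ with $\|R-G\|^2\le C_{r'}(\log P)^{-r'}$. Consequently,
\[
\Err(P)=(\log P)^{-(s_\alpha+s_u)+o(1)}\qquad\text{as }P\to\infty .
\]
\end{theorem}

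Theorem~\ref{thm:lower} follows from a bound for arbitrary task distributions. It says that the rank must be large as soon as two independent tasks are rarely close in a weak norm.

\begin{proposition}[Task diversity forces large rank]\label{prop:diversity}
Assume \textup{S.1} and suppose that $f\in C^2(\R)$ is not affine. There are an interval $I\subset(0,1)$ and a constant $c>0$, depending only on $f,T,\Lambda$ and $\mu_u$, with the following property. For any task law $\mu_\alpha$, any measurable set $A$ of tasks and any $0<h<c$, put
\[
\Delta(h)=\E\Big[\one_A(\alpha)\one_A(\alpha')\exp\Big(-\frac{c}{h^2}\,\|\chi_I(\alpha-\alpha')\|_{H^{-s_u}}^2\Big)\Big],
\]
where $\alpha,\alpha'\sim\mu_\alpha$ are independent. If $P^2\Delta(h)\le c\,(\mu_\alpha(A)h)^4$, then $\Err(P)\ge c\,\mu_\alpha(A)h$.
\end{proposition}

The next two remarks are proved together with Theorem~\ref{thm:lower}.

\begin{remark}[Lipschitz outputs]\label{rem:hj}
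The obstruction does not require a discontinuous output. For uniformly convex $f$, the potential $\Phi[\alpha][u](x)=\min F_x$ is the time-$T$ solution of $\Phi_t+f(\Phi_x/\alpha)=0$ with initial datum $B$. On uniformly bounded sets of inputs it is Lipschitz in $x$ and in $(\alpha,u)\in L^1\times L^1$, which is the kind of regularity assumed in \cite{WS1}. Under S.1 and S.2, every $R$ of separation rank at most $P$ satisfies $\|R-\Phi\|^2\ge c(\log P)^{-3r}$.
\end{remark}

\begin{remark}[Clipping]\label{rem:clip}
Assume S.1 and S.2, and suppose that $f$ is not affine on $(-a,a)$. If $R$ has separation rank at most $P$, then
\[
\|\Clip_aR-G\|^2\ge c_a\,(1+\sup|R|)^{-2}(\log P)^{-r}.
\]
The lower bound therefore survives clipping when the sum is uniformly bounded before it is clipped, as it is for the approximants in \cite{WS1,WS2}. It gives no information when the sum can be as large as a power of $P$.
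\end{remark}

\subsection{Generalization Bounds}

An MNO with at most $n_\alpha^C$ terms has error at least $c(\log n_\alpha)^{-r}$ by Theorem~\ref{thm:lower}, however it is trained. Under standard regularization, larger models do no better.

\begin{corollary}[Lower bounds on the sampling budget]\label{cor:tasks}
Assume the setting of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(i)] Take any finite training set with $n_\alpha\ge2$ tasks, possibly chosen adaptively. Take any model \eqref{eq:tucker}, of any size, whose subnetworks may depend on the data. Suppose that $\theta$ is a stationary point of the empirical squared loss plus $\lambda|\theta|_2^2$ for some $\lambda>0$, or that it is the least-squares solution of minimal norm. Then
\[
\|R_\theta-G\|^2\ge c\,(\log n_\alpha)^{-r}.
\]
\item[(ii)] Suppose that an unobserved task $\alpha\sim\mu_\alpha$ is learned from $n\ge2$ point labels, with design and noise independent of $\alpha$. Every estimator that is affine in the labels has expected squared test error at least $c(\log n)^{-r}$.
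\end{enumerate}
\end{corollary}

Part (i) applies to every stationary point of joint training with weight decay on $\theta$. Part (ii) covers kernel ridge regression with any fixed kernel, including ridge regression on the frozen features of a pretrained model.

\begin{theorem}[Rates for models that mix $\alpha$ and $u$]\label{thm:joint}
Assume \textup{S.1} and \textup{S.2}. Let $n_\alpha\ge2$, let $n_u,n_x\ge1$ be arbitrary, and clip as in Lemma~\ref{lem:erm}.
\begin{enumerate}
\item[(i)] If $f$ is uniformly convex, there is a class of concatenated DeepONets with at most $Cn_\alpha$ weights whose trained operator satisfies $\E\|\widehat G-G\|^2\le Cn_\alpha^{-c}$.
\item[(ii)] Let $f(v)=v^2/2$. For suitable $M,N\le n_\alpha^C$, the class of all networks in Definition~\ref{def:attention} with weights in $n_\alpha^{-3}\Z\cap[-n_\alpha^3,n_\alpha^3]$ satisfies
\[
\E\|\widehat G-G\|^2\le C\,\frac{(\log n_\alpha)^2}{n_\alpha}.
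\]
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch}

\paragraph{Step 1: A shock computes an inner product}
Once a shock has absorbed a perturbation $w$ of the initial datum, the solution near the shock remembers only the mass $\langle\alpha,w\rangle$. On an event of fixed positive probability, $G$ is therefore a step function of this inner product.

\paragraph{Step 2: Separable models cannot resolve the step}
To reach squared error $h$, a model must correlate with $\exp(i\omega\langle\alpha,w\rangle/h)$ for some $\omega\in[1,2]$. The $j$th Fourier mode contributes about $j^{-r}$ to the inner product, so about $h^{-1/r}$ modes oscillate. The operator norm of this kernel is exponentially small in that number.

\paragraph{Step 3: Few inner products suffice}
Randomly rounding one value $B(y)$ to precision $h$ can be simulated with rank about $\exp(h^{-1/r})$. A branch-and-bound search minimizes $F_x$ with few such values, because a Gaussian function rarely has many near-minimizers. This proves sharpness.

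\paragraph{Step 4: Mixing the inputs}
A network that may form $B$ first, and apply nonlinearities afterwards, evaluates \eqref{eq:lax} directly.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Background Results}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
We have $\partial_x\partial_yF_x(y)=-\alpha(x)\alpha(y)L''/T\le-c$. For $t>0$ and $y>y'$, this gives
\[
F_{x+t}(y)-F_{x+t}(y')\le F_x(y)-F_x(y')-ct(y-y').
\]
Suppose that $F_x(y)\le\min F_x+\eps$. Taking $y'=y^*(x+t)$ shows that $y\le y^*(x+t)+\eps/(ct)$. Symmetrically, $y\ge y^*(x-t)-\eps/(ct)$. The case $\eps=0$ shows that $y^*$ is nondecreasing. Therefore
\[
d_\eps(x)\le y^*(x+t)-y^*(x-t)+\eps/(ct).
\]
The function $y^*(x)-x$ is periodic, so $y^*(x+t)-y^*(x-t)$ has integral $2t$ over $[0,1]$. Markov's inequality with $t=2\eps/(c\lambda)$ gives $|\{x\in[0,1]:d_\eps(x)>\lambda\}|\le C\eps/\lambda^2$. The claim follows by integrating $2\lambda\min\{1,C\eps/\lambda^2\}$ over $0<\lambda<2M$.
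\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For small $c$, the covariance form of $(c/K)w$ is at most half that of $u$. By mollification, this holds on the whole dual of $C(\Tor)$. A nonnegative quadratic form dominated by a Gaussian covariance is itself a Gaussian covariance \cite[Section~3.3]{Bog}. The difference of the two forms thus defines $u^\circ$. Its covariance is at least half that of $u$ and hence nondegenerate, so $u^\circ$ has full support. For the last statement, duality gives $\sum_j\langle\phi,\phi_j\rangle^2\le K^2\|\phi\|_{H^{-s}}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Write $\bar G=\Clip_aG$ and $n=n_\alpha$. Since $|G|\le\|u\|_\infty$, the choice of $a$ gives $a\,\E|G-\bar G|+\|G-\bar G\|^2\le C/n$.

For a clipped model $R$, let $Z(R)$ be the training average of $(R-\bar G)^2-2\zeta(R-\bar G)$. Expand the empirical losses of $\widehat G$ and of a fixed clipped $R$ from the class, and use $|\widehat G-R|\le2a$. This yields
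\[
\E Z(\widehat G)\le\E Z(R)+4a\,\E|G-\bar G|\le\|R-\bar G\|^2+C/n .
\]
Let $\lambda=1/(4a^2+4\sigma^2)$. For one sample, with $V=R-\bar G\in[-2a,2a]$,
\[
\E e^{-\lambda(V^2-2\zeta V)}\le\E e^{-\lambda V^2/2}\le e^{-\lambda\|V\|^2/4}.
\]
By Jensen's inequality, the same bound holds for the average over the samples of one task. The tasks are independent, so $\E\exp\big(\lambda n(\|R-\bar G\|^2/4-Z(R))\big)\le1$. Summing over the class and using Jensen's inequality again gives
\[
\tfrac14\E\|\widehat G-\bar G\|^2\le\E Z(\widehat G)+\frac{\log|\mathcal F|}{\lambda n}.
\]
Combining these estimates proves the lemma.
\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:diversity}]
Replacing $(u,f)$ by $(-u,-f(-\,\cdot))$ changes the sign of $G$ and preserves $\mu_u$. We may thus assume that $f''>0$ on an interval $J=[v_0-\eta_0,v_0+\eta_0]$. We will only use initial data with values in $J$. We may therefore modify $f$ outside $J$ to make it uniformly convex, and use \eqref{eq:lax}.

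\paragraph{Step 1: An event on which a shock absorbs the perturbation}
Let $\delta>0$ be small. Let $I$ be the open interval of length $\delta$ centered at $1/2$, and put $I_\pm=I\pm\delta$. Define
\[
\kappa=\frac{\eta_0}{10\Lambda^2},\qquad\Xi=8\Lambda^2\kappa,\qquad\bar u=v_0+\kappa(\chi_{I_-}-\chi_{I_+}).
\]
Multiplication by $\chi_I$ is bounded on $H^{-s_u}$. By Lemma~\ref{lem:split}, we may write
\[
u=u^\circ+\xi\chi_I+w,\qquad\xi\sim\mathcal N(0,c_\delta^2),\qquad w=c_\delta\chi_I\tilde u ,
\]
where $\tilde u$ is a copy of $u$, the variables $u^\circ,\xi,\tilde u$ are independent, and $u^\circ$ has full support. The set
\[
X_\alpha=\{x\in\R:|z(x)-z(1/2)-Tf'(v_0)|\le\delta^2\}
\]
is an interval of length between $2\delta^2/\Lambda$ and $2\Lambda\delta^2<1$. We identify it with its image in $\Tor$. Let
\[
\Omega'=\{\alpha\in A,\ x\in X_\alpha,\ \|u^\circ-\bar u\|_\infty\le\delta^2,\ \|w\|_\infty\le\delta^2\},\qquad\Omega=\Omega'\cap\{|\xi|\le\Xi\}.
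\]
On $\Omega$, the datum $u$ takes values in $J$.

\paragraph{Step 2: The solution on $\Omega$}
In this step, all constants are independent of $\delta$. Put
\[
a_\pm=\kappa\langle\alpha,\chi_{I_\pm}\rangle,\qquad\beta=\langle\alpha,\chi_I\rangle,\qquad Q=\xi\beta+\langle\alpha,w\rangle .
\]
The numbers $a_\pm/\kappa$ and $\beta$ lie in $[\delta/(2\Lambda),\Lambda\delta]$. Write $F_x(y)=\int_0^y\alpha(u-v_0)+V(y)$, where
\[
V(y)=v_0z(y)+TL\big((z(x)-z(y))/T\big).
\]
As a function of $z(y)$, $V$ is uniformly convex and has its minimum $V_0$ where $z(y)=z(x)-Tf'(v_0)$. Hence $V(y)-V_0\asymp(y-y_0)^2$ for a point $y_0$ with $|y_0-1/2|\le\Lambda\delta^2$. For $y\in[0,1]$,
\[
F_x(y)=V(y)+\int_0^y\alpha\,(\kappa\chi_{I_-}+\xi\chi_I-\kappa\chi_{I_+})+O(\delta^2).
\]
We examine four regions.
\begin{itemize}
\item On $[0,\inf I]$, the function $F_x$ does not depend on $(\xi,w)$. Its minimum there is $m_-=V_0+O(\delta^2)$. For the upper estimate, take $y=\inf I_-$.
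\item On $[\sup I,1]$, the function $F_x-Q$ does not depend on $(\xi,w)$. Its minimum there is $m_+=V_0+a_--a_++O(\delta^2)$. For the upper estimate, take $y=\sup I_+$.
\item On $I$,
\[
F_x\ge V_0+a_-+\min\{0,Q\}-O(\delta^2)\ge\min\{m_-+a_-,\ m_++Q+a_+\}-O(\delta^2).
\]
\item Outside $[0,1]$, we have $F_x(y)-V_0\ge c(y-y_0)^2-C\delta(1+|y|)$. For small $\delta$, this is bounded below by a positive constant.
\end{itemize}
Since $a_\pm\ge c\delta$, all global minimizers lie in the first two regions when $\delta$ is small. Put $\vartheta=m_--m_+$. By \eqref{eq:lax}, almost everywhere on $\Omega$,
\begin{equation}\label{eq:step}
G=v_++(v_--v_+)\one_{\{Q>\vartheta\}},\qquad\min F_x=m_-+\min\{0,Q-\vartheta\}.
\end{equation}
Here $v_-$ and $v_+$ are the values of $L'((z(x)-z(y))/T)$ at the smallest minimizers in the first and second region. They satisfy $|v_\pm|\le C$ and $v_--v_+\ge c\delta$. The quantities $v_\pm$, $m_\pm$ and $\vartheta$ depend only on $(\alpha,u^\circ,x)$.

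Finally, $Q-\vartheta=\beta(\xi-\xi_*)$, where $\xi_*=(\vartheta-\langle\alpha,w\rangle)/\beta$ does not depend on $\xi$. For small $\delta$,
\[
|\xi_*|\le\frac{\kappa\Lambda\delta+C\delta^2}{\delta/(2\Lambda)}\le3\Lambda^2\kappa=\tfrac38\Xi .
\]
We now fix $\delta$ and let constants depend on it. Then $\mathbb P(\Omega')\asymp\mu_\alpha(A)$.

\paragraph{Step 3: A test function that correlates with $G$}
Let $\psi(t)=\int\chi(2\omega-3)e^{i\omega t}\,d\omega$. This is a Schwartz function with frequencies in $[1,2]$, so all its moments over $\R$ vanish. Moreover,
\[
\int_0^\infty t^m\psi(t)\,dt=\int\chi(2\omega-3)\,(i/\omega)^{m+1}\,d\omega\ne0\qquad(m=0,1).
\]
Let $p$ be the density of $\xi$, and define
\[
\Psi=\one_{\Omega'}\,\frac{\chi(\xi/\Xi)}{p(\xi)}\,\psi\Big(\frac{Q-\vartheta}{h}\Big).
\]
This function vanishes outside $\Omega$. Integrate first in $\xi$, substituting $t=\beta(\xi-\xi_*)/h$. The cutoff $\chi(\xi/\Xi)$ equals one for $|t|\le c/h$, and $\psi$ decays rapidly. On $\Omega'$, formula \eqref{eq:step} therefore gives
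\[
\E_\xi[G\Psi]=\frac h\beta\,(v_--v_+)\int_0^\infty\psi+O(h^3),\qquad\E_\xi|\Psi|^2\le Ch .
\]
The main term has the same complex argument at every point of $\Omega'$. For small $h$, it follows that
\begin{equation}\label{eq:corr}
|\E[G\Psi]|\ge c\,\mu_\alpha(A)h,\qquad\E|\Psi|^2\le C\mu_\alpha(A)h .
\end{equation}

\paragraph{Step 4: The test function is almost orthogonal to separable models}
Fix $(u^\circ,\xi,x)$. We view functions of $(\alpha,w)$ as kernels of operators between the $L^2$ spaces of the laws of $w$ and $\alpha$. For $\omega\in[1,2]$, let $K_\omega$ have kernel $\one_A(\alpha)e^{i\omega\langle\alpha,w\rangle/h}$. Then $K_\omega K_\omega^*$ has kernel
\[
\one_A(\alpha)\one_A(\alpha')\exp\Big(-\frac{\omega^2}{2h^2}\Var\langle\alpha-\alpha',w\rangle\Big).
\]
The variance is at least $c\|\chi_I(\alpha-\alpha')\|_{H^{-s_u}}^2$. Hence $\|K_\omega\|_{\rm op}^4\le\|K_\omega K_\omega^*\|_{\rm HS}^2\le\Delta(h)$.

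The section of $\Omega$ is a product set in $(\alpha,w)$, and $\xi\beta-\vartheta$ depends only on $\alpha$. Thus $\Psi$ is an integral over $\omega\in[1,2]$ of the kernels $K_\omega$, each multiplied by a bounded function of $\alpha$ and a bounded function of $w$. Consequently $\|\Psi\|_{\rm op}\le C\Delta(h)^{1/4}$.

Let $R$ have separation rank at most $P$, and put $e^2=\E[\one_\Omega|R-G|^2]$. We may assume $e\le1$, so that $\E[\one_\Omega R^2]\le C$. For almost every $(u^\circ,\xi,x)$, the kernel $\one_\Omega R$ is square integrable and has rank at most $P$. Its trace norm is then at most $\sqrt P$ times its $L^2$ norm. By trace duality, followed by averaging over $(u^\circ,\xi,x)$,
\[
|\E[R\Psi]|\le C\sqrt P\,\Delta(h)^{1/4}.
\]
Together with \eqref{eq:corr} and the Cauchy--Schwarz inequality, this gives
\[
c\,\mu_\alpha(A)h\le Ce\sqrt{\mu_\alpha(A)h}+C\sqrt P\,\Delta(h)^{1/4}.
\]
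By hypothesis, the last term is at most half of the left side. Hence $\|R-G\|^2\ge e^2\ge c\,\mu_\alpha(A)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of Remarks~\ref{rem:hj} and~\ref{rem:clip}]
Let $A=\{\|g\|_\infty\le1\}$. This event is determined by $\alpha$ and has positive probability. Divide the middle half of $I$ into $k$ intervals $I_j$ of length $\ell=|I|/(2k)$. Put $Y_j=\langle\alpha-\alpha',\ell^{s_u-1/2}\chi_{I_j}\rangle$. By \eqref{eq:bumps} and duality,
\[
\|\chi_I(\alpha-\alpha')\|_{H^{-s_u}}^2\ge c\sum_{j=1}^kY_j^2 .
\]
By \eqref{eq:bumps} and Lemma~\ref{lem:split}, we may write $g=g^\circ+c\sum_j\xi_j\ell^{s_\alpha-1/2}\chi_{I_j}$ with independent standard normal $\xi_j$.

Condition on $g^\circ$ and $\alpha'$. Then $Y_j$ is a function of $\xi_j$ alone. The values of $\xi_j$ for which $|g|\le1$ on $I_j$ form an interval $A_j$. On this interval,
\[
\frac{dY_j}{d\xi_j}=c\,\ell^{r-1}\int_{I_j}\rho'(g)\chi_{I_j}^2\ge c\,k^{-r}.
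\]
A change of variables gives $\E[\one_{A_j}(\xi_j)e^{-cY_j^2/h^2}]\le Chk^r$. By independence, $\Delta(h)\le(Chk^r)^k$. Choosing $k=\lfloor c'h^{-1/r}\rfloor$ with $c'$ small yields, for small $h$,
\[
\Delta(h)\le\exp(-c\,h^{-1/r}).
\]
Now take $h=(C_1\log P)^{-r}$. If $C_1$ is large enough, then $P^2\Delta(h)\le h^9$ for all $P\ge2$, and Proposition~\ref{prop:diversity} applies. This proves the theorem.

For Remark~\ref{rem:clip}, choose $J\subset(-a,a)$. On $\Omega$ we have $G\in J$, so $|R-G|\le C_a(1+\sup|R|)\,|\Clip_aR-G|$. The remark follows because Step~4 bounds the error on $\Omega$ from below.

For Remark~\ref{rem:hj}, leave $f$ unchanged and choose $v_0$ with $f'(v_0)=0$, so that $X_\alpha\subset(0,1)$. The second identity in \eqref{eq:step} gives $\E_\xi[\Phi\Psi]=-(h^2/\beta)\int_0^\infty t\psi+O(h^3)$. Hence $|\E[\Phi\Psi]|\ge ch^2$. Step~4 then gives $ch^2\le Ce\sqrt h+Ch^{9/4}$, that is, $e^2\ge ch^3$.
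\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
For (i), we use the argument of the representer theorem. View $\theta$ as a matrix with row index $p$ and column index $(k,m)$. Let $S\subset\R^P$ be the span of the vectors $(l_p(\alpha_\ell))_{p\le P}$ for $\ell\le n_\alpha$. The gradient of the empirical loss with respect to $\theta$ has all its columns in $S$. At a stationary point it equals $-2\lambda\theta$, so the columns of $\theta$ lie in $S$. The same holds for the solution of minimal norm, because projecting the columns onto $S$ changes no training prediction. Thus $\theta$ has rank at most $n_\alpha$, and $R_\theta$ has separation rank at most $n_\alpha$.

For (ii), condition on the design $(u_i,x_i)_{i\le n}$ and on the noise. The prediction has the form $b_0(u,x)+\sum_iG[\alpha][u_i](x_i)\,b_i(u,x)$, which has separation rank at most $n+1$. In both cases Theorem~\ref{thm:lower} applies.
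\end{proof}

\subsubsection{The matching upper bound}

Put $\nu_\alpha=s_\alpha-1/2$ and $\nu_u=s_u-1/2$, so that $r=\nu_\alpha+\nu_u+1$. Fix a small $\eta\in(0,\min\{\nu_\alpha,\nu_u,1\}/10)$ such that $\nu_\alpha-\eta$ and $\nu_u-\eta$ are not integers. For $h>0$ sufficiently small in terms of $\eta$, set
\[
D=h^{-\eta},\qquad k=\lceil h^{-1/r}\rceil .
\]
In expressions $D^C$, the exponent $C$ does not depend on $\eta$. Factors that depend only on $\eta$, and powers of $\log(1/h)$, are absorbed into $D$. Let
\[
\mathcal A=\{\|\alpha\|_{C^{\nu_\alpha-\eta}}\le D\},\qquad\mathcal U=\{\|u\|_{C^{\nu_u-\eta}}\le D\}.
\]
Both norms have finite moments of all orders, so the complements of these sets have probability $O(h^N)$ for every $N$. By \eqref{eq:window}, there is an integer $M\asymp D$ such that $y^*(x)\in[-M,M]$ for $u\in\mathcal U$ and $x\in[0,1]$.

The \emph{rank} of a function on $\mathcal A\times\mathcal U$ is the least number of products $l(\alpha)b(u)$, with bounded measurable factors, that sum to it. Rank is subadditive under sums and submultiplicative under pointwise products.

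Let $\bar\alpha$ be the piecewise constant interpolant of $\alpha$ on a uniform mesh with at most $h^{-C}$ cells, fine enough that $\|\alpha-\bar\alpha\|_\infty\le h^2$ on $\mathcal A$. For $|y|\le M$, the function $\bar B(y)=\int_0^y\bar\alpha u$ has rank at most $h^{-C}\le e^D$, and $|\bar B(y)-B(y)|\le h$.

Fix a nonnegative $\varpi\in C_c^\infty(-1,1)$ with $\sum_{n\in\Z}\varpi(\cdot-n)=1$. The numbers $\varpi(\bar B(y)/h-n)$ are the probabilities of a random rounding of $\bar B(y)$ to the grid $h\Z$. They vanish for $|n|>h^{-2}$.

\begin{lemma}[Rank of one rounding]\label{lem:round}
For $|y|\le M$ and $n\in\Z$, the function $\varpi(\bar B(y)/h-n)$ is uniformly within $h^6$ of a function of rank at most $\exp(kD^C)$.
\end{lemma}

\begin{proof}
Divide the interval between $0$ and $y$ into at most $Mk$ pieces of length at most $1/k$. Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil r\rceil$. Rounding the Legendre coefficients of $\Pi u$ on each piece gives $\hat u$ with $\|\Pi u-\hat u\|_\infty\le h$. As $u$ ranges over $\mathcal U$, the function $\hat u$ takes at most $\exp(kD^C)$ values.

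Put $S=\bar B(y)-\int_0^y\alpha\hat u$. By orthogonality,
\[
S=\bar B(y)-B(y)+\int_0^y(\alpha-\Pi\alpha)(u-\Pi u)+\int_0^y\alpha(\Pi u-\hat u).
\]
Taylor's theorem and the bound $k^{-r}\le h$ give
\[
|S|\le h+CMD^2k^{1-r+2\eta}+\Lambda Mh\le khD^{C_2}.
\]

We use Jackson's theorem \cite[Chapter~7]{DL}: for $\phi\in C^N[-1,1]$ and $d\ge N$, the best polynomial approximation of degree $d$ has uniform error at most $C_Nd^{-N}\|\phi^{(N)}\|_\infty$. Apply it, after rescaling, to $t\mapsto\varpi(t/h+t_0)$ on $|t|\le khD^{C_2}$, with
\[
t_0=h^{-1}\int_0^y\alpha\hat u-n,\qquad d=\lceil kD^{C_2+1}\rceil,\qquad N=\lceil7/\eta\rceil .
\]
The error is at most $C_ND^{-N}\le h^6$. The coefficients of the polynomial depend continuously on $t_0$.

On the set where $\hat u$ takes a given value, these coefficients are functions of $\alpha$ alone, and $S$ has rank at most $e^D+1$. The polynomial evaluated at $S$ thus has rank at most $(d+1)(e^D+1)^d\le\exp(kD^C)$ on that set. Summing over the values of $\hat u$ proves the lemma.
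\end{proof}

A \emph{cell} is a closed dyadic interval of length at most one in $[-M,M]$.

\begin{lemma}[Few cells are nearly optimal]\label{lem:cells}
Let $C_3=5/\nu_u+3$. Fix $\alpha$, $x$ and a dyadic length $\ell\in[h^2,1]$. With probability at least $1-h^2$ over $u$, at most $D^{C_3}$ cells $K$ of length $\ell$ satisfy
\[
\min_KF_x\le\min_\R F_x+D^4\ell^{\nu_u+1}.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil6/\eta\rceil$ and $g_0=\lceil D^{5/\nu_u}\rceil$, so that $2M(q+1)(g_0+1)\le D^{C_3}$. Suppose that there are more than $D^{C_3}$ such cells. Then some interval $[n,n+1]$ contains $q+1$ of them, $K_0<\dots<K_q$, whose gaps $\Gamma_1,\dots,\Gamma_q$ have lengths $g_i\ell$ with integers $g_i\ge g_0$. These cells satisfy
\begin{equation}\label{eq:ties}
\Big|\min_{K_i}F_x-\min_{K_{i-1}}F_x\Big|\le D^4\ell^{\nu_u+1}\qquad(1\le i\le q).
\end{equation}

We bound the probability of \eqref{eq:ties} for a fixed tuple of cells. By \eqref{eq:bumps}, each function $\phi_i=(g_i\ell)^{\nu_u}\chi_{\Gamma_i}$ has $H^{s_u}$ norm at most $C$. Lemma~\ref{lem:split} lets us write $u=u^\circ+cq^{-1/2}\sum_i\xi_i\phi_i$. The primitive of each $\alpha\phi_i$ is constant on each of the cells $K_0,\dots,K_q$. Hence the $i$th difference in \eqref{eq:ties} is a function of $u^\circ$ plus $cq^{-1/2}\langle\alpha,\phi_i\rangle\xi_i$. Since $\langle\alpha,\phi_i\rangle\ge c(g_i\ell)^{\nu_u+1}$, the probability of \eqref{eq:ties} is at most $\prod_iC\sqrt q\,D^4g_i^{-\nu_u-1}$.

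Summing over $K_0$ and over the gaps bounds the failure probability by
\[
\frac{2M}{\ell}\Big(C\sqrt q\,D^4\sum_{g\ge g_0}g^{-\nu_u-1}\Big)^q\le\frac{2M}{h^2}\Big(\frac{C\sqrt q}{D}\Big)^q\le h^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a point $\hat x\in h^2\Z\cap[0,1]$, and let $(\alpha,u)\in\mathcal A\times\mathcal U$. We describe a randomized algorithm that knows $\alpha$ and learns about $u$ only through questions.

\paragraph{Step 1: Questions}
A question is a cell $K$, with left endpoint $y_K$ and length $\ell\ge h^2$. The answer has two parts:
\begin{itemize}
\item an integer $n$ with $|n|\le h^{-2}$, drawn independently with probability $\varpi(\bar B(y_K)/h-n)$;
\item the Taylor polynomial $u_K$ of $u$ at $y_K$ of degree $\lfloor\nu_u-\eta\rfloor$, with coefficients rounded to $h\Z$.
\end{itemize}
There are at most $e^D$ pairs of a question and an answer. From the answer, the algorithm forms
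\[
\widehat F_K(y)=nh+\int_{y_K}^y\alpha u_K+TL\Big(\frac{z(\hat x)-z(y)}{T}\Big),\qquad y\in K .
\]
On $K$, we have $|\widehat F_K-F_{\hat x}|\le C(h+D\ell^{\nu_u+1-\eta})$.

\paragraph{Step 2: Branch and bound}
Let $\ell_j=2^{-j}$, and let $j_*$ be the first index with $D\ell_j^{\nu_u+1-\eta}\le h$. Then $\ell_{j_*}\ge h^2$. For $j\le j_*$, the error in Step~1 is at most $e_j:=CD\ell_j^{\nu_u+1-\eta}$, and
\[
4e_j\le D^4\ell_j^{\nu_u+1},\qquad e_{j_*}\le Ch .
\]
At level $0$, all $2M$ unit cells are active. At level $j$, the algorithm asks about every active cell. It keeps the cells for which $\min\widehat F_K$ is within $2e_j$ of the smallest such value. If it keeps more than $D^{C_3}$ cells, it aborts and outputs $0$. Otherwise, the halves of the kept cells are active at the next level. After level $j_*$, it takes a point $\hat y$ at which the smallest value of the functions $\widehat F_K$ is attained, and outputs $L'((z(\hat x)-z(\hat y))/T)$.

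On every sequence of answers, including those of probability zero, the algorithm asks at most $D^C$ questions and its output is bounded by $CD$.

On answers of positive probability, a cell containing $y^*(\hat x)$ is always kept. Hence every kept cell satisfies $\min_KF_{\hat x}\le\min F_{\hat x}+4e_j$. By Lemma~\ref{lem:cells}, for each $\alpha$ the probability of aborting is at most $(j_*+1)h^2\le h$. If the algorithm does not abort, then $F_{\hat x}(\hat y)\le\min F_{\hat x}+Ch$.

\paragraph{Step 3: Accuracy}
For $x\in[0,1)$, run the algorithm with $\hat x=h^2\lfloor x/h^2\rfloor$. On $[-M,M]$ we have $|F_x-F_{\hat x}|\le CDh^2$. Unless the algorithm aborts, its output therefore differs from \eqref{eq:lax} by at most $C(\min\{d_{Ch}(x),2M\}+h^2)$.

Let $R_0[\alpha][u](x)$ be the expected output on $\mathcal A\times\mathcal U$, and zero elsewhere. Jensen's inequality and Lemma~\ref{lem:stability} give
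\[
\|R_0-G\|^2\le Ch\log(M/h)+hD^2+\E\big[\|u\|_\infty^2\one_{(\mathcal A\times\mathcal U)^c}\big]\le hD^C .
\]

\paragraph{Step 4: Rank}
Fix $\hat x$. A transcript $\mathfrak t$ is a list of questions and answers of the permitted length, and there are at most $\exp(D^C)$ transcripts. We have
\[
R_0=\sum_{\mathfrak t}o_{\mathfrak t}(\alpha)\prod_ip_{\mathfrak t,i}(\alpha,u).
\]
Here $p_{\mathfrak t,i}$ is the probability of the $i$th answer given the $i$th question. The factor $o_{\mathfrak t}(\alpha)$ is the output if $\mathfrak t$ is a complete run of the algorithm for $\alpha$, and zero otherwise.

Each $p_{\mathfrak t,i}$ is an indicator function of $u$ times one of the functions in Lemma~\ref{lem:round}. Replace the latter by their approximants and call the result $R_1$. By submultiplicativity, $R_1$ has rank at most $\exp(kD^C)$.

For each question, the replacement changes the vector of answer probabilities by at most $3h^4$ in $\ell^1$. Induction on the depth of the decision tree gives
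\[
|R_1-R_0|\le CD\big((1+3h^4)^{D^C}-1\big)\le h,
\]
provided that $\eta$ is small enough.

\paragraph{Step 5: Conclusion}
Multiply by the indicator functions of the intervals $[\hat x,\hat x+h^2)$ and sum over $\hat x$. We obtain a sum of at most $\exp(h^{-1/r-C\eta})$ products $l(\alpha)b(u)\tau(x)$ with squared error at most $h^{1-C\eta}$.

Values at rational points generate the Borel $\sigma$-algebra of $C(\Tor)$. By martingale convergence and universal approximation, each factor is an $L^2$ limit of ReLU networks with finitely many sensors. Since $\alpha,u,x$ are independent, the products converge in $L^2$ as well. The factors may thus be replaced by networks at an arbitrarily small cost.

Given a large $P$, choose $h$ with $h^{-1/r-C\eta}=\log P$. The squared error is at most $2(\log P)^{-(1-C\eta)/(1/r+C\eta)}$. The ratio in the exponent tends to $r$ as $\eta\to0$. Small values of $P$ are covered by the constant $C_{r'}$.
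\end{proof}

\subsubsection{Concatenated and attention-based networks}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We may assume that $n_\alpha$ is large.

\paragraph{Step 1: Discretization}
For small $h$, put $D=h^{-1/10}$, $\gamma=\min\{\nu_\alpha,\nu_u,1\}/2$ and $N=\lceil h^{-2/\gamma}\rceil$. We work on the event that the $C^\gamma$ norms of $\alpha$ and $u$ are at most $D$. Its complement has probability $O(h)$, and so contributes $O(h\log n_\alpha)$ to the first term in Lemma~\ref{lem:erm}. Choose an integer $M\asymp D$ as before, using \eqref{eq:window}. For $y_i=i/N\in[-M,M]$, define
\[
(z_i,B_i)=\frac1N\sum_{j\le i}\big(\alpha(y_j),\,\alpha(y_j)u(y_j)\big),\qquad F_{mi}=B_i+TL\Big(\frac{z_m-z_i}{T}\Big).
\]
The Riemann sums equal $z(y_i)-z(-M)$ and $B(y_i)-B(-M)$ up to $CD^3h^2$. If $x\in[0,1]$ and $|x-y_m|\le1/N$, it follows that
\[
|F_{mi}+B(-M)-F_x(y_i)|\le h,\qquad\min_iF_x(y_i)\le\min F_x+h .
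\]
Therefore, for almost every such $x$, every index $i$ with $F_{mi}\le\min_jF_{mj}+\eps$ satisfies
\begin{equation}\label{eq:token}
\Big|L'\Big(\frac{z_m-z_i}{T}\Big)-G[\alpha][u](x)\Big|\le C\big(\min\{d_{\eps+3h}(x),2M\}+h\big).
\end{equation}

\paragraph{Step 2: Concatenated DeepONet}
Replace the square function, $L$ and $L'$ by piecewise linear interpolants of accuracy $h^2$ on the relevant bounded ranges, and compute products by polarization. This gives ReLU networks for numbers $\widetilde F_{mi}$ within $h$ of $F_{mi}$. The $z_i$ are linear in the sensor values, and ReLU networks compute minima exactly. We can therefore compute
\[
\hat z_m=\min_i\Big(z_i+\frac{3\Lambda M}{h}\big(\widetilde F_{mi}-\min_j\widetilde F_{mj}\big)\Big).
\]
Let $i$ attain this minimum, and let $i'$ minimize $\widetilde F_{mj}$ over $j$. Then $z_i\le\hat z_m\le z_{i'}$. Since $z_{i'}-z_i\le3\Lambda M$, we also have $\widetilde F_{mi}\le\widetilde F_{mi'}+h$. Both indices thus satisfy \eqref{eq:token} with $\eps=3h$. As $L'$ is monotone, the same bound holds with $\hat z_m$ in place of $z_i$.

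Let $b_m$ be the interpolant of $L'$ evaluated at $(z_m-\hat z_m)/T$, and let $\tau_m$ be the hat function at $y_m\in[0,1]$. By Lemma~\ref{lem:stability}, the network $\sum_mb_m\tau_m$ has squared error at most $Ch\log(1/h)$ on the event of Step~1.

Its size and its weights are at most $h^{-C}$. Its output is therefore $\exp(h^{-C})$-Lipschitz in the weights on this event, so rounding each weight to $h^{-C}$ bits changes the output by at most $h$. Let $\mathcal F$ contain all networks with this architecture and precision. Both $\log|\mathcal F|$ and the number of weights are at most $h^{-C_4}$. Lemma~\ref{lem:erm} with $h=n_\alpha^{-1/(C_4+1)}$ proves (i).

\paragraph{Step 3: Attention}
Now $L(q)=q^2/2$. Take $h=n_\alpha^{-2}$ and
\begin{gather*}
\mathsf e(\alpha,u)=(\alpha,\alpha u),\qquad\mathsf q(z,B)=(1,z),\qquad\mathsf k(z,B)=\frac1h\Big(-B-\frac{z^2}{2T},\ \frac zT\Big),\\
\mathsf v_0(z,B)=z/T,\qquad\mathsf v(z,B)=-z/T .
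\end{gather*}
Then $H_i=(z_i,B_i)$. The scores equal $-F_{mi}/h$ up to a term independent of $i$, and the output is the softmax average of $(z_m-z_i)/T$. Only the weights involving $T$ need to be rounded to $n_\alpha^{-3}\Z$. This changes the scores by at most $1$ and the values by at most $h$.

There are at most $h^{-C}$ tokens. For $\eps=Ch\log(1/h)$ with $C$ large, the tokens with $F_{mi}>\min_jF_{mj}+\eps$ have total softmax weight at most $h^2$. They contribute at most $CDh^2$ to the error. All other tokens satisfy \eqref{eq:token}. By Lemma~\ref{lem:stability}, the squared error on the event of Step~1 is at most $Ch\log^2(1/h)\le C/n_\alpha$. Since $\log|\mathcal F|\le48\log(2n_\alpha^6+1)$, Lemma~\ref{lem:erm} proves (ii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Logarithmic scaling laws for MNO are not only a feature of worst-case Lipschitz classes. They hold for every nonlinear conservation law of the form \eqref{eq:pde} with standard Gaussian inputs, and for uniformly convex fluxes the exponent is $s_\alpha+s_u$. The reason is that a shock applies a threshold to an inner product of the task and the input. A sum of products needs exponentially many terms to do this, while a network that applies a nonlinearity after mixing the two does it cheaply. This gives a rigorous reason to fuse descriptors and data inside a PDE foundation model.

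The results have limits. They are asymptotic and rely on a diverse task distribution, so they do not conflict with the good performance of MNO reported in \cite{MNO}. The upper bound matches the exponent only up to an arbitrarily small loss, and only for uniformly convex fluxes. Clipped models with a very large unclipped sum are not covered. Theorem~\ref{thm:joint} concerns exact empirical risk minimizers, not a training algorithm. Finally, it would be interesting to extend the lower bound to hyperbolic systems and free boundary problems, where the position of the front is only approximately linear in the perturbation.

\end{document}
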